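# Normal-Subgroup Erasure Channels over Arbitrary Finite Groups and Their Multilevel Channel Polarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A *normal-subgroup erasure channel* (NSEC) over a finite group $G$ reveals its input modulo a random normal subgroup. Sakai, Iwata, and Fujisaki calculated the limiting proportions of multilevel channel polarization for NSECs over cyclic groups, and asked for an extension to abelian and non-abelian groups. This study treats every finite group. We express the proportions as the limit of an explicit nondecreasing sequence whose total error after $n$ steps is at most $(\ell/2)(\sqrt3/2)^n$, where $\ell\le\log_2|G|$ is the chief length of $G$. The initial term is exact if the lattice of normal subgroups is distributive. For every other group, the proportions have no closed form built from arithmetic operations, comparisons, exponentials, and logarithms. We also exhibit two chains of polarization levels for every NSEC, and classify the groups over which the levels of every NSEC form a single chain. As an application, we prove a conjecture of Nasser and Telatar on binary two-user combinations of linear channels.

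## I. Introduction

Arıkan's polar transform [1] turns a binary-input discrete memoryless channel (DMC) into synthetic channels that are mostly almost noiseless or almost useless. If the transform is defined by the operation of a finite group $G$, more limits are possible. A typical synthetic channel then reveals its input modulo some normal subgroup, and nothing else [2]–[4]. This is *multilevel channel polarization*. The limiting proportions of the normal subgroups form the *asymptotic distribution*, and the subgroups with positive proportion are the *polarization levels*. Nasser [5, Section 9.2.1] asked for a method of calculating this distribution, exactly or approximately.

Sakai, Iwata, and Fujisaki [6] solved the problem for modular arithmetic erasure channels (MAECs), which are the NSECs over $\mathbb Z/q\mathbb Z$. Their algorithm finds the asymptotic distribution by finitely many additions and comparisons, and shows that the levels form a chain. Their follow-up [7] treats locally cyclic groups by an argument for distributive lattices. A finite abelian group has a distributive subgroup lattice only if it is cyclic, and the extension to general finite groups is posed in [6, Section VI].

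Less is known without distributivity. Nasser and Telatar [4, Section VIII] studied NSECs over elementary abelian groups under the name *combinations of linear channels*. For $G=\mathbb F_2^2$, they gave a sufficient condition for an intermediate level to disappear, and conjectured that it is necessary. Nasser [8] showed that the levels of automorphic-symmetric channels over abelian groups are characteristic subgroups. Duursma et al. [9] bounded the speed of polarization of NSECs over $\mathbb F_2^2$ for a twisted kernel, under which no intermediate level occurs.

### A. Main Contributions

Our contributions have three parts, all of which concern NSECs.

Firstly, Theorem 1 extends the main result of [6] from cyclic groups to all finite groups, and adds a finite-length bound. It represents the asymptotic distribution by explicit lower bounds that converge geometrically, with a ratio independent of the group and the channel. For MAECs, the initial bound is already exact.

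Secondly, Theorem 2 reads two chains of polarization levels directly from the erasure probabilities. For groups of chief length two, Theorem 3 decides which intermediate level occurs and bounds its proportion from both sides. This proves the conjecture of Nasser and Telatar.

Thirdly, we determine exactly how far the two main features of the cyclic case extend. Theorem 4 classifies the groups over which the levels always form a chain. Theorem 5 shows that a closed form exists only in the distributive case.

Two of our tools have earlier sources. The parameter $t$ in Section III plays the role of the threshold of a polarization path for the binary erasure channel (BEC) [10]. The slopes in Lemma 2 are an instance of the Harder–Narasimhan construction [11]; closely related functionals on modular lattices are used for another purpose in [12]. The new step is to compare the evolution of these slopes with that of BECs, after which a standard BEC estimate applies (see [13, Appendix B]).

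### B. Paper Organization

Section II introduces the channel model. Section III gives the asymptotic distribution, and Section IV studies its support. Section V contains the two classifications, and Section VI concludes. The longer proofs are in the appendices.

## II. Preliminaries and Problem Presentations

### A. Basic Notations in Lattice Theory

Let $G$ be a nontrivial finite group, and let $\mathcal L$ be the set of its normal subgroups, ordered by inclusion. It is a modular lattice with $H\vee K=HK$ and $H\wedge K=H\cap K$. The *rank* $r(K)$ is the length of a maximal chain in $\mathcal L$ from $\{e\}$ to $K$, and
$$r(H\vee K)+r(H\wedge K)=r(H)+r(K).\tag{1}$$
The *chief length* is $\ell:=r(G)$. We say that $D$ *covers* $C$ if $C<D$ and $r(D)=r(C)+1$, and we write $[C,D]:=\{K: C\le K\le D\}$. See [14] for these notions. Logarithms are to base two, and $|x|^+:=\max\{x,0\}$.

### B. Polar Transform over a Finite Group

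Fix an automorphism $\gamma$ of $G$ that maps every normal subgroup onto itself. Examples are the identity and, as in [6], multiplication by a unit of $\mathbb Z/q\mathbb Z$. For a DMC $W$ with input alphabet $G$, put
$$W^+(y_1,y_2,u_1\mid u_2):=\frac1{|G|}W(y_1\mid u_1\gamma(u_2))\,W(y_2\mid u_2),$$
and let $W^-(y_1,y_2\mid u_1)$ be the sum of this expression over $u_2$. For $s\in\{-,+\}^n$, write $W^s:=(\cdots(W^{s_1})\cdots)^{s_n}$.

We denote the symmetric capacity by $I(W)$. The channel $W[K]$ takes a coset of $K$ as input and sends a uniform element of that coset through $W$. Two channels are *equivalent* if each is a degraded version of the other.

### C. Normal-Subgroup Erasure Channels

**Definition 1** (cf. [7, Definition 2]). Given a probability vector $\varepsilon$ on $\mathcal L$, the NSEC $V_\varepsilon$ draws $H\sim\varepsilon$ independently of its input $x$, and outputs the coset $xH$.

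Throughout, $H$ and $H'$ are independent with law $\varepsilon$. Let $\varepsilon^-$ and $\varepsilon^+$ be the laws of $H\vee H'$ and $H\wedge H'$, respectively, and define $\varepsilon^s$ by iteration. The following recursion is known; see [4, Proposition 4], [6, Theorem 1], and [7, Theorem 1].

**Proposition 1.** *The synthetic channel $V_\varepsilon^s$ is equivalent to $V_{\varepsilon^s}$.*

*Proof:* Take independent uniform inputs $U_1,U_2$. Given the two outputs, $U_1\gamma(U_2)$ and $U_2$ are independent and uniform on cosets of $H$ and $H'$. Hence $U_1$ is uniform on a coset of $H\vee H'$. Given $U_1$ as well, $U_2$ is uniform on a coset of $H\wedge H'$. These cosets are sufficient statistics, and $(H,H')$ is independent of the inputs. This proves the claim for one step. The transform preserves equivalence, because a degrading channel can be applied to each output separately. ∎

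Our results on the recursion $\varepsilon\mapsto\varepsilon^\pm$ use only that $\mathcal L$ is a finite modular lattice. We may therefore apply them to an interval of $\mathcal L$, or to $\mathcal L$ with its order reversed. Reversing the order exchanges the two transforms.

## III. Asymptotic Distributions of Multilevel Channel Polarization

### A. Envelopes and Slopes

Write $F_\varepsilon(K):=\mathbb P\{H\ge K\}$ and $Q_\varepsilon(K):=\mathbb P\{H\not\le K\}$.

**Definition 2.** For $0<t<1$, the *lower and upper envelopes* of $\varepsilon$ are
$$A_\varepsilon(t):=\bigvee\{K:F_\varepsilon(K)>t\},\qquad B_\varepsilon(t):=\bigwedge\{K:Q_\varepsilon(K)<t\}.$$
Let $\kappa_\varepsilon(K)$ be the Lebesgue measure of $\{t:A_\varepsilon(t)=B_\varepsilon(t)=K\}$, and put
$$\kappa^{(n)}_\varepsilon(K):=\frac1{2^n}\sum_{s\in\{-,+\}^n}\kappa_{\varepsilon^s}(K).$$

Both envelopes are nonincreasing step functions, obtained by sorting the values of $F_\varepsilon$ and $Q_\varepsilon$. Considering the elements of the support above or below a given $K$ yields
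$$A_\varepsilon(t)=\bigvee_{S:\,\varepsilon(S)>t}\bigwedge S,\qquad B_\varepsilon(t)=\bigwedge_{S:\,\varepsilon(S)>1-t}\bigvee S,\tag{2}$$
where $S$ runs over subsets of the support of $\varepsilon$.

Let $\varphi^-(t):=2t-t^2$ and $\varphi^+(t):=t^2$ be the BEC recursions. The first lemma says that the polar transform can only bring the envelopes closer together.

**Lemma 1.** *For either sign and every $0<t<1$,*
$$A_\varepsilon(t)\le A_{\varepsilon^\pm}(\varphi^\pm(t))\le B_{\varepsilon^\pm}(\varphi^\pm(t))\le B_\varepsilon(t).\tag{3}$$
*Moreover, for every $K\in\mathcal L$,*
$$\tfrac12\big[\kappa_{\varepsilon^-}(K)+\kappa_{\varepsilon^+}(K)\big]\ge\kappa_\varepsilon(K)\ge F_\varepsilon(K)-Q_\varepsilon(K).\tag{4}$$

*Proof:* See Appendix A. ∎

To measure how quickly the envelopes meet, put $f(K):=\mathbb E[r(H\wedge K)]$. Let $\hat f$ be the least concave function on $[0,\ell]$ with $\hat f(r(K))\ge f(K)$ for all $K$. The *slopes* of $\varepsilon$ are
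$$x_i=x_i(\varepsilon):=\hat f(i)-\hat f(i-1),\qquad 1\le i\le\ell.$$
Since $f(\{e\})=0$ and $f(K)\le\min\{r(K),f(G)\}$, we have $1\ge x_1\ge\dots\ge x_\ell\ge0$. Furthermore,
$$\sum_i x_i=f(G),\qquad \sum_i|x_i-t|^+=\max_{K\in\mathcal L}\{f(K)-t\,r(K)\}.\tag{5}$$

One polar transform spreads the slopes at least as much as it spreads the erasure probabilities of $\ell$ separate BECs.

**Lemma 2.** *For every continuous concave function $\psi$ on $[0,1]$,*
$$\sum_{i=1}^\ell\big[\psi(x_i(\varepsilon^-))+\psi(x_i(\varepsilon^+))\big]\le\sum_{i=1}^\ell\big[\psi(2x_i-x_i^2)+\psi(x_i^2)\big].$$

*Proof:* See Appendix B. ∎

### B. Main Statement

Set $\eta_n:=(\ell/2)(\sqrt3/2)^n$.

**Theorem 1.** *For every finite group $G$ and every probability vector $\varepsilon$ on $\mathcal L$, there is a probability vector $\mu_\varepsilon$ on $\mathcal L$ with the following properties.*

*(a) For each $K$, the sequence $\kappa_\varepsilon^{(n)}(K)$ is nondecreasing with limit $\mu_\varepsilon(K)$, and for all $n\ge0$,*
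$$\sum_{K}\big[\mu_\varepsilon(K)-\kappa_\varepsilon^{(n)}(K)\big]\le\eta_n .$$

*(b) For all $n\ge0$ and $0<\delta\le1/2$,*
$$\sum_K\left|\frac{|\{s\in\{-,+\}^n:\varepsilon^s(K)>1-\delta\}|}{2^n}-\mu_\varepsilon(K)\right|\le\frac{4\eta_n}{\delta},$$
$$\sum_K\bigg|\frac1{2^n}\sum_{s\in\{-,+\}^n}\varepsilon^s(K)-\mu_\varepsilon(K)\bigg|\le5\eta_n .$$

*(c) If the support of $\varepsilon$ generates a distributive sublattice, then $\mu_\varepsilon=\kappa_\varepsilon$. This is the law of $A_\varepsilon(T)$ for $T$ uniform on $(0,1)$.*

*Proof:* See Appendix C. ∎

Part (c) is a closed form for the distributive situation treated algorithmically in [6], [7]. The next corollary identifies $\mu_\varepsilon$ with the asymptotic distribution in the sense of [4], [6].

**Corollary 1.** *Fix $0<\delta\le1/6$. The proportion of $s\in\{-,+\}^n$ for which both $I(V_\varepsilon^s)$ and $I(V_\varepsilon^s[K])$ differ from $\log[G:K]$ by less than $\delta$ tends to $\mu_\varepsilon(K)$.*

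*Proof:* For $H\sim\varepsilon^s$, Proposition 1 gives $I(V^s_\varepsilon)=\mathbb E\log[G:H]$ and $I(V^s_\varepsilon[K])=\mathbb E\log[G:HK]$. Thus the two conditions hold whenever $\varepsilon^s(K)>1-\delta/\log|G|$. Conversely, they imply $\mathbb E\log[HK:K]<\delta$ and $\mathbb E\log[HK:H]<2\delta$, and hence $\varepsilon^s(K)>1-3\delta$. Now apply Theorem 1(b). ∎

**Example 1** (MAECs). Let $G=\mathbb Z/q\mathbb Z$, and identify a divisor $d$ of $q$ with $d\mathbb Z/q\mathbb Z$. For each prime power $m>1$ dividing $q$, put $c_m:=\sum_{d:\,m\mid d}\varepsilon(d)$. By (2), $m$ divides $A_\varepsilon(t)$ if and only if $c_m\ge1-t$. Therefore the distribution calculated in [6, Theorem 3] is
$$\mu_\varepsilon(d)=\Big|\min_{m\mid d}c_m-\max_{m\nmid d}c_m\Big|^+,$$
where an empty minimum is $1$ and an empty maximum is $0$.

### C. Calculation and Exact Sampling

Each of $\varepsilon^-$, $\varepsilon^+$, and $\kappa_\varepsilon$ can be found with $O(|\mathcal L|^2)$ arithmetic and lattice operations. Since $1/\log(2/\sqrt3)<4.82$, Theorem 1(a) gives $\mu_\varepsilon$ within total error $\xi\in(0,1)$ in $O(|\mathcal L|^2(\ell/\xi)^{4.82})$ such operations. The total error at any stage is known exactly, since it equals $1-\sum_K\kappa^{(n)}_\varepsilon(K)$.

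One can also sample from $\mu_\varepsilon$ without error.

**Algorithm 1** (Sampling the asymptotic distribution).

1. Draw $t$ uniformly from $(0,1)$.
2. While $A_\varepsilon(t)\ne B_\varepsilon(t)$, replace $(\varepsilon,t)$ by $(\varepsilon^+,t^2)$ with probability $t$, and by $(\varepsilon^-,2t-t^2)$ otherwise.
3. Output $A_\varepsilon(t)$.

**Corollary 2.** *The output of Algorithm 1 has law $\mu_\varepsilon$. The probability that it needs more than $n$ rounds is at most $\eta_n$.*

*Proof:* Let the replacements continue forever. Since $t\,dt=\frac12d\varphi^+(t)$ and $(1-t)\,dt=\frac12d\varphi^-(t)$, the signs chosen and the current $t$ are jointly uniform on $\{-,+\}^n\times(0,1)$ after $n$ rounds. By (3), envelopes that have met keep their common value. Hence $K$ is output within $n$ rounds with probability $\kappa_\varepsilon^{(n)}(K)$, and Theorem 1(a) applies. ∎

## IV. Polarization Levels

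### A. General Case

Recall that $K$ is a *level* of $\varepsilon$ if $\mu_\varepsilon(K)>0$. The envelopes supply levels even where they disagree.

**Theorem 2.** *For every finite group and every $\varepsilon$, all values of $A_\varepsilon$ and $B_\varepsilon$ are levels of $\varepsilon$. If the numbers $F_\varepsilon(K)$, $K\in\mathcal L$, are positive and distinct, then the values of $A_\varepsilon$ form a maximal chain of $\mathcal L$.*

*Proof:* See Appendix D. ∎

The last hypothesis fails only on finitely many hyperplanes. Thus almost every NSEC has at least $\ell+1$ levels.

### B. Special Case: Chief Length Two

Suppose that $\ell=2$, as for $G=\mathbb F_p^2$. Let $K_1,\dots,K_k$ be the elements of rank one, numbered so that $p_j:=\varepsilon(K_j)$ is nonincreasing. We assume $k\ge2$, since Theorem 1(c) covers $k=1$.

**Theorem 3.** *In this setting, $\mu_\varepsilon(K_j)=0$ for $j\ge2$, and $\mu_\varepsilon(K_1)>0$ if and only if $p_1>p_2$. In the latter case, with $\rho_j:=p_j/(p_1-p_j)$,*
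$$\frac{p_1}{\prod_{j\ge2}(1+\rho_j)}\le\mu_\varepsilon(K_1)\le\frac{p_1}{1+\sum_{j\ge2}\rho_j}.\tag{6}$$

*Proof:* See Appendix E. ∎

For $k=2$, both bounds equal $p_1-p_2$, the value found for $\mathbb Z/6\mathbb Z$ in [6].

**Example 2.** Let $G=\mathbb F_2^2$ and $(p_1,p_2,p_3)=(1/2,1/4,1/4)$. Then $\kappa^{(n)}_\varepsilon(K_1)$ equals $0$, $1/8$, and $17/128$ for $n=0,1,2$, while (6) gives $\mu_\varepsilon(K_1)\le1/6$.

An NSEC over $\mathbb F_2^2$ is a binary two-user multiple access channel. Let $w_1,w_2,w_3$ be the probabilities that the receiver learns only the first input, only the second input, and only their sum. There is *maximal loss* if the dominant face of the averaged symmetric capacity region of the synthetic channels shrinks to a point.

Nasser and Telatar [4, Section VIII-B] showed that maximal loss is equivalent to $2^{-n}\sum_sw_3^s\to0$ (see also [15, Section 6.2]). They proved that $w_3\le\max\{w_1,w_2\}$ is sufficient and conjectured the converse. Theorems 1(b) and 3 give that converse quantitatively.

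**Corollary 3.** *For an NSEC over $\mathbb F_2^2$, maximal loss occurs if and only if $w_3\le\max\{w_1,w_2\}$. Otherwise,*
$$\lim_{n\to\infty}\frac1{2^n}\sum_{s\in\{-,+\}^n}w_3^s\ge\frac{(w_3-w_1)(w_3-w_2)}{w_3}.$$

## V. Groups That Behave Like Cyclic Groups

A *diamond* is an interval $[C,D]$ with $r(D)=r(C)+2$ that has at least three middle elements. A *waist* is an element of $\mathcal L$ comparable with every element. We use the following standard fact.

**Lemma 3.** *Every finite modular lattice that is not distributive contains a diamond.*

*Proof:* There are distinct $X,Y,Z$ with a common pairwise meet $C$ and a common pairwise join [14]. By (1), they have the same rank $r(C)+m$, and their join has rank $r(C)+2m$. Choose $X'\le X$ covering $C$, and put
$$Y':=Y\wedge(X'\vee Z),\quad Z':=Z\wedge(X'\vee Y),\quad D:=(X'\vee Y)\wedge(X'\vee Z).$$
By (1), these have ranks $r(C)+1$, $r(C)+1$, and $r(C)+2$. The elements $X',Y',Z'$ lie in $[C,D]$ and meet pairwise in $C$, so they are distinct. ∎

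### A. When the Levels Form a Chain

The following theorem gives the exact range of validity of the chain property in [6, Corollary 4].

**Theorem 4.** *For a finite group $G$, the following are equivalent.*

1. *The levels of every NSEC over $G$ form a chain.*
2. *For every $\varepsilon$, the levels are exactly the values of $A_\varepsilon$.*
3. *Both endpoints of every diamond in $\mathcal L$ are waists.*

*An abelian group has these properties if and only if it is cyclic or isomorphic to $\mathbb F_p^2$ for a prime $p$.*

*Proof:* See Appendix F. ∎

For example, the dihedral and quaternion groups of order eight satisfy condition 3, whereas $\mathbb Z/4\mathbb Z\times\mathbb Z/2\mathbb Z$ does not.

### B. When a Closed Form Exists

We say that a function has a *closed form* if it is first-order definable, with real parameters, in $(\mathbb R,+,\cdot,<,\exp)$. This covers every function computed by a bounded number of arithmetic operations, comparisons, exponentials, logarithms, and extractions of real roots of polynomials.

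**Theorem 5.** *If $\mathcal L$ is distributive, then $\varepsilon\mapsto\mu_\varepsilon$ is piecewise linear with finitely many pieces. Otherwise, this map has no closed form.*

*Proof:* See Appendix G. ∎

In particular, when $\mathcal L$ is not distributive, no finite procedure of the kind given in [6] can replace the limit in Theorem 1(a) for all NSECs.

## VI. Concluding Remarks

We have obtained the asymptotic distribution of every NSEC over every finite group as a monotone limit with an explicit error bound. We have also identified the groups for which it has a closed form, and those for which its support is always a chain.

Three questions remain. The exponent $4.82$ comes from a convenient choice of $\psi$ in Lemma 2, and we do not claim that it is optimal. For groups outside Theorem 4, we have no finite criterion that lists all levels of an arbitrary NSEC. Finally, our arguments rely on Proposition 1 and do not settle Nasser's problem for general DMCs.

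## Appendix A: Proof of Lemma 1

If $F_\varepsilon(K)>t>Q_\varepsilon(K')$, then $K\le H\le K'$ with positive probability, so $K\le K'$. Thus $A_\varepsilon\le B_\varepsilon$ for every $\varepsilon$. By independence,
$$F_{\varepsilon^\pm}(K)\ge\varphi^\pm(F_\varepsilon(K)),\qquad Q_{\varepsilon^\pm}(K)\le\varphi^\pm(Q_\varepsilon(K)).$$
Since $\varphi^\pm$ are strictly increasing, (3) follows.

The set $J$ of $t$ with $A_\varepsilon(t)=B_\varepsilon(t)=K$ is an interval. By (3), both envelopes of $\varepsilon^\pm$ equal $K$ on $\varphi^\pm(J)$. The lengths of these two images sum to twice the length of $J$, because $\varphi^-(t)+\varphi^+(t)=2t$. This is the first inequality in (4).

Finally, if $Q_\varepsilon(K)<t<F_\varepsilon(K)$, then $K\le A_\varepsilon(t)\le B_\varepsilon(t)\le K$. This gives the second inequality. ∎

## Appendix B: Proof of Lemma 2

Let $f^\pm$ be the function $f$ associated with $\varepsilon^\pm$. From (1) and $X\wedge(Y\vee Z)\ge(X\wedge Y)\vee(X\wedge Z)$, we get
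$$r(X\wedge(Y\vee Z))+r(X\wedge Y\wedge Z)\ge r(X\wedge Y)+r(X\wedge Z).$$
Taking expectations with $(X,Y,Z)=(H,K,K')$ and with $(X,Y,Z)=(K,H,H')$ gives
$$f(K\vee K')+f(K\wedge K')\ge f(K)+f(K'),\tag{7}$$
$$f^-(K)+f^+(K)\ge2f(K).\tag{8}$$

*Step 1: The corners form a chain.* Every endpoint or break point of the graph of $\hat f$ equals $(r(K),f(K))$ for some $K$, which we call a *corner*. Suppose that $K,K'$ are corners with $r(K)\le r(K')$ and $K\not\le K'$. Then
$$d:=r(K)-r(K\wedge K')=r(K\vee K')-r(K')>0,$$
and (7) gives
$$\hat f(r(K')+d)-\hat f(r(K'))\ge\hat f(r(K))-\hat f(r(K)-d).$$
By concavity, $\hat f$ is affine on $[r(K)-d,r(K')+d]$. This is impossible, since $K$ is a corner.

The corners therefore form a chain $\{e\}=C_0<\dots<C_k=G$. Put $\ell_j:=r(C_j)-r(C_{j-1})$, and let $y_j$ be the slope of $\hat f$ on the corresponding segment. The list $(x_i)$ consists of the decreasing numbers $y_j$ with multiplicities $\ell_j$.

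*Step 2: An estimate on one segment.* Fix $j$, and write $C=C_{j-1}$ and $D=C_j$. Put $\pi(X):=(X\wedge D)\vee C$ and $\bar r:=r-r(C)$. For $K\in[C,D]$, modularity gives $\pi(X)\wedge K=(X\wedge K)\vee C$. Hence, by (1),
$$\bar r(\pi(X)\wedge K)=r(X\wedge K)-r(X\wedge C).\tag{9}$$
Since $f(K)\le\hat f(r(K))$, with equality at $C$ and $D$, it follows that
$$\mathbb E\,\bar r(\pi(H)\wedge K)=f(K)-f(C)\le y_j\,\bar r(K),\qquad \mathbb E\,\bar r(\pi(H))=\ell_jy_j.$$
Conditioning on $H'$ and taking $K=\pi(H')$ yields $\mathbb E\,\bar r(\pi(H)\wedge\pi(H'))\le\ell_jy_j^2$. Now $\pi(H\vee H')\ge\pi(H)\vee\pi(H')$, so (9) and (1) give
$$f^-(C_j)-f^-(C_{j-1})=\mathbb E\,\bar r(\pi(H\vee H'))\ge\ell_j(2y_j-y_j^2).\tag{10}$$

*Step 3: Comparison of the slopes.* Fix $t\in[0,1]$. Let $a$ be the number of $j$ with $y_j^2>t$, and let $b\ge a$ be the number of $j$ with $2y_j-y_j^2>t$. Then
$$\begin{aligned}
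\sum_i\big(|x_i(\varepsilon^+)-t|^++|x_i(\varepsilon^-)-t|^+\big)
&\overset{\text{(a)}}\ge f^+(C_a)+f^-(C_b)-t\,r(C_a)-t\,r(C_b)\\
&\overset{\text{(b)}}\ge\sum_{j\le a}\ell_j(2y_j-2t)+\sum_{a<j\le b}\ell_j(2y_j-y_j^2-t)\\
&=\sum_i\big(|x_i^2-t|^++|2x_i-x_i^2-t|^+\big),
\end{aligned}$$
where

- (a) follows from (5), and
- (b) follows from (8) at $C_a$ and from (10) for $a<j\le b$.

This proves the lemma for $\psi(x)=-|x-t|^+$. For affine $\psi$ it holds with equality, since $f^-(G)+f^+(G)=2f(G)$ by (1). Every piecewise linear concave function is an affine function plus a nonnegative combination of the functions $-|x-t|^+$. Uniform approximation completes the proof. ∎

## Appendix C: Proof of Theorem 1

Take $\psi(x)=\sqrt{x(1-x)}$. By the Cauchy–Schwarz inequality,
$$\psi(x^2)+\psi(2x-x^2)=\psi(x)\Big[\sqrt{x(1+x)}+\sqrt{(1-x)(2-x)}\Big]\le\sqrt3\,\psi(x).$$
Iterating Lemma 2 and using $\psi\le1/2$, we obtain
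$$\frac1{2^n}\sum_{s\in\{-,+\}^n}\sum_i\psi(x_i(\varepsilon^s))\le\eta_n.\tag{11}$$

For each $s$, let $K_s$ attain the maximum in (5) for $\varepsilon^s$ and $t=1/2$. With $H\sim\varepsilon^s$, put $\Delta_s:=\mathbb P\{H\not\le K_s\}+\mathbb P\{H\not\ge K_s\}$. Since ranks are integers, (5) gives
$$\begin{aligned}
\Delta_s&\le\mathbb E\big[r(H)+r(K_s)-2r(H\wedge K_s)\big]\\
&=\sum_i\big(x_i(\varepsilon^s)-2|x_i(\varepsilon^s)-\tfrac12|^+\big)\\
&=\sum_i\min\{x_i(\varepsilon^s),1-x_i(\varepsilon^s)\}.
\end{aligned}$$
As $\min\{x,1-x\}\le\psi(x)$, the average of $\Delta_s$ is at most $\eta_n$ by (11). Moreover, (4) and the union bound give
$$\kappa_{\varepsilon^s}(K_s)\ge1-\Delta_s,\qquad\varepsilon^s(K_s)\ge1-\Delta_s.\tag{12}$$

*Part (a).* By (4), each $\kappa^{(n)}_\varepsilon(K)$ is nondecreasing in $n$. By (12), the total mass of $\kappa^{(n)}_\varepsilon$ lies in $[1-\eta_n,1]$. Hence the limit $\mu_\varepsilon$ is a probability vector and satisfies (a). We also note that
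$$\mu_\varepsilon=\tfrac12(\mu_{\varepsilon^-}+\mu_{\varepsilon^+}).\tag{13}$$

*Part (b).* All distances here are in the $1$-norm. By (12), both $\kappa_{\varepsilon^s}$ and $\varepsilon^s$ are within $2\Delta_s$ of the unit vector at $K_s$. The average of these unit vectors is therefore within $3\eta_n$ of $\mu_\varepsilon$, and the average of $\varepsilon^s$ is within $5\eta_n$.

Since $\delta\le1/2$, the set $\{K:\varepsilon^s(K)>1-\delta\}$ has at most one element. It equals $\{K_s\}$ when $\Delta_s<\delta$. By Markov's inequality, the remaining $s$ have proportion at most $\eta_n/\delta$. Thus the first sum in (b) is at most $3\eta_n+2\eta_n/\delta\le4\eta_n/\delta$.

*Part (c).* By (2), both envelopes lie in the sublattice generated by the support. If this sublattice is distributive, its elements are separated by lattice homomorphisms $h$ to $\{0,1\}$ [14]. Put $z=\mathbb P\{h(H)=1\}$. By (2), $h(A_\varepsilon(t))=1$ if and only if $z>t$, and $h(B_\varepsilon(t))=1$ if and only if $z\ge t$. So the envelopes agree for all but finitely many $t$, and $\kappa_\varepsilon$ has total mass one. Since $\kappa_\varepsilon\le\mu_\varepsilon$, the two vectors are equal. ∎

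## Appendix D: Proof of Theorem 2

Let $K=A_\varepsilon(t)$ and $\mathcal J:=\{J:F_\varepsilon(J)>t\}$. Put $t_1:=\min_{J\in\mathcal J}F_\varepsilon(J)$, and choose $t<\tau<t_1$. For $N=2^n$, choose $M=2^m$ with $\tau^{-N}\le M<2\tau^{-N}$.

Let $s$ consist of $n$ plus signs followed by $m$ minus signs. Then $\varepsilon^s$ is the law of the join of $M$ independent meets, each of $N$ independent copies of $H$. Each meet contains a given $J$ with probability $F_\varepsilon(J)^N$. Every $J\not\le K$ lies outside $\mathcal J$, and $K=\bigvee\mathcal J$. The union bound therefore gives
$$Q_{\varepsilon^s}(K)\le|\mathcal L|Mt^N\le2|\mathcal L|(t/\tau)^N,$$
$$1-F_{\varepsilon^s}(K)\le|\mathcal L|(1-t_1^N)^M\le|\mathcal L|\exp\big(-(t_1/\tau)^N\big).$$
Both bounds tend to zero. For large $n$, (4) gives $\kappa_{\varepsilon^s}(K)>0$, and so $\mu_\varepsilon(K)>0$ by Theorem 1(a). By (2), reversing the order turns $A_\varepsilon(t)$ into $B_\varepsilon(1-t)$. Hence the values of $B_\varepsilon$ are levels too.

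For the second assertion, list $\mathcal L$ in decreasing order of $F_\varepsilon$. The values of $A_\varepsilon$ are the joins of the nonempty initial segments, and they run from $\{e\}$ to $G$. Let $P$ be the join of the elements preceding $J$. Every element strictly below $J$ precedes it, and so lies below $P$. Hence either $J\le P$ or $J$ covers $P\wedge J$. By (1), $r(P\vee J)\le r(P)+1$, so the chain is maximal. ∎

## Appendix E: Proof of Theorem 3

Put $P:=\sum_{j\ge1}p_j$. Either transform replaces $p_j$ by
$$p_j'=p_j(p_j+c),\tag{14}$$
where $c=2\varepsilon(\{e\})$ for the minus transform and $c=2\varepsilon(G)$ for the plus transform. The average of $c+P$ over the two transforms is $1$.

As observed in [4] for $\mathbb F_2^2$, (14) preserves equalities and strict inequalities among the $p_j$. Thus $p_j^s\le1/2$ for all $s$ if $j\ge2$, and also if $j=1$ and $p_1=p_2$. Theorem 1(b) with $\delta=1/2$ gives $\mu_\varepsilon(K_j)=0$ in these cases.

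Now assume $p_1>p_2$. Below, $i$ and $j$ run over $\{2,\dots,k\}$, and a prime marks the value after one transform. Let $\underline m$ and $\overline m$ be the two bounds in (6), and put $\sigma:=\sum_j\rho_j$. From (14),
$$1+\rho_j'=(1+\rho_j)\frac{p_1+c}{p_1+p_j+c}.$$
Consequently,
$$\underline m'=\underline m\,(p_1+c)\prod_j\Big(1+\frac{p_j}{p_1+c}\Big)\ge(c+P)\,\underline m .$$
Using $(1+\rho_j)p_j/p_1=\rho_j$, we also get
$$\begin{aligned}
(c+P)(\sigma-\sigma')&=\sum_j(1+\rho_j)p_j\Big(1+\sum_{i\ne j}\frac{p_i}{p_1+p_j+c}\Big)\\
&\le\sum_j(1+\rho_j)p_j+\sum_j\sum_{i\ne j}\rho_jp_i\\
&=(P-p_1)(1+\sigma).
\end{aligned}$$
This rearranges to $(p_1+c)(1+\sigma)\le(c+P)(1+\sigma')$, which says that $\overline m'\le(c+P)\,\overline m$.

Hence the average of $\underline m(\varepsilon^s)$ over $s\in\{-,+\}^n$ is nondecreasing in $n$, and that of $\overline m(\varepsilon^s)$ is nonincreasing. At every stage,
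$$p_1-\sum_jp_j\le p_1\prod_j\Big(1-\frac{p_j}{p_1}\Big)=\underline m\le\overline m\le p_1 .$$
By Theorem 1(b) and $\mu_\varepsilon(K_j)=0$, both averages tend to $\mu_\varepsilon(K_1)$. This proves (6), whose lower bound is positive. ∎

## Appendix F: Proof of Theorem 4

Condition 2 implies condition 1 because $A_\varepsilon$ is monotone.

### A. Condition 1 Implies Condition 3

Suppose that an endpoint of a diamond $[C,D]$ is not a waist. Reversing the order if necessary, we may assume that some $E$ is incomparable with $D$. Choose $Z\ge D\wedge E$ covered by $D$, and $E'\le E$ covering $D\wedge E$. Then $E'\not\le D$, and by (1) the element $D':=Z\vee E'$ covers $Z$ and differs from $D$.

If $Z\ge C$, then $Z$ is a middle element of the diamond. Otherwise $Z\vee C=D$, and by modularity $J\mapsto J\wedge Z$ maps $[C,D]$ isomorphically onto $[C\wedge Z,Z]$. Any middle element $M$ of $[C,D]$ then covers the middle element $M\wedge Z$ of this new diamond, and $M\ne Z$.

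After renaming, we have in both cases a diamond $[C,D]$ with distinct middle elements $X,Y,Z$, and an element $D'\ne D$ covering $Z$. Set
$$\varepsilon(X)=\varepsilon(Y)=\tfrac14,\qquad\varepsilon(Z)=\tfrac18,\qquad\varepsilon(D')=\tfrac38 .$$
We evaluate (2) at two points.

- A subset of the support with mass above $1/3$ either contains $D'$ or has meet $C$. The set $\{D'\}$ has such a mass. Hence $A_\varepsilon(1/3)=D'$.
- A subset with mass above $3/5$ contains one of $X,Y$ and one of $Z,D'$, so its join is at least $D$. The set $\{X,Y,Z\}$ has such a mass. Hence $B_\varepsilon(2/5)=D$.

By Theorem 2, both $D$ and $D'$ are levels. They are distinct and have equal rank, so condition 1 fails.

### B. Condition 3 Implies Condition 2

By Theorem 2, it suffices to show that each level $K$ is a value of $A_\varepsilon$.

Suppose first that $K$ is a waist. Split the support into $S_0$, the elements at most $K$, and $S_1$, the elements strictly above $K$. Consider
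$$\{J:J\le\textstyle\bigvee S_0\}\cup\{J:J\ge\bigwedge S_1\},$$
omitting a part if the corresponding $S_i$ is empty. This is a sublattice containing the support of $\varepsilon$, and hence that of every $\varepsilon^s$. By Theorem 1(b), it contains $K$. There are thus two cases.

- If $S_0\neq\emptyset$ and $K=\bigvee S_0$, take $t$ slightly above $\varepsilon(S_1)$. Every set of mass above $t$ meets $S_0$, and $S_1\cup\{J\}$ has mass above $t$ for each $J\in S_0$.
- If $S_1\neq\emptyset$ and $K=\bigwedge S_1$, take $t$ slightly below $\varepsilon(S_1)$. Then $S_1$ has mass above $t$, and every other such subset of the support meets $S_0$.

In both cases, (2) gives $A_\varepsilon(t)=K$.

Suppose next that $K$ lies strictly between consecutive waists $C<D$. The map $\pi(J):=(J\wedge D)\vee C$ fixes $[C,D]$ and sends every other element to $C$ or $D$. It is a lattice homomorphism, because it is monotone and any two incomparable elements lie between the same consecutive waists. Hence it commutes with both transforms, and Theorem 1(b) shows that $K$ is a level of the image distribution $\pi\varepsilon$. Also, $A_{\pi\varepsilon}=\pi\circ A_\varepsilon$ by (2).

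By Lemma 3 and condition 3, the interval $[C,D]$ is distributive or is itself a diamond. In the first case, $K$ is a value of $A_{\pi\varepsilon}$ by Theorem 1(c). In the second, Theorem 3 applied to $\pi\varepsilon$ gives $K=K_1$ and $p_1>p_2$. Then $A_{\pi\varepsilon}(t)=K$ whenever $p_2<t-(\pi\varepsilon)(D)<p_1$. Since $\pi^{-1}(K)=\{K\}$, the element $K$ is a value of $A_\varepsilon$.

### C. Abelian Groups

A cyclic group has no diamond, and the lattice of $\mathbb F_p^2$ is a single diamond. Any other finite abelian group has a proper subgroup $D\cong\mathbb F_p^2$, and $[\{e\},D]$ is a diamond. For $g\notin D$, the cyclic group $\langle g\rangle$ is incomparable with $D$. So $D$ is not a waist. ∎

## Appendix G: Proof of Theorem 5

Suppose that $\mathcal L$ is distributive. Fix the order relations among the finitely many numbers $\varepsilon(S)$, $S\subseteq\mathcal L$. By (2) and Theorem 1(c), each $\mu_\varepsilon(K)$ is then zero or the difference of two fixed such numbers. This proves the first assertion.

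Otherwise, Lemma 3 gives a diamond, and we work inside it. Consider vectors with masses $p_1>p_2=p_3=h$ on three middle elements $K_1,K_2,K_3$, and all remaining mass on the two endpoints. This class is preserved by both transforms. Put
$$R(\varepsilon):=\mu_\varepsilon(K_1)-(p_1-2h).$$
The bounds in (6) are $(p_1-h)^2/p_1$ and $p_1(p_1-h)/(p_1+h)$. By (14), the average of $p_1-2h$ over the two transforms is $p_1-2h+2h^2$. Together with (13), these facts give
$$0\le R(\varepsilon)\le\frac{2h^2}{p_1},\qquad R(\varepsilon)=2h^2+\frac{R(\varepsilon^-)+R(\varepsilon^+)}2.\tag{15}$$

Fix $0<\theta<1$. Let $\varepsilon_0$ have mass $\theta$ at the top, mass zero at the bottom, and $p_1=1-\theta-2h$. We let $h\downarrow0$.

Let $\varepsilon_j$ be the result of $j$ plus transforms. Its mass is $1-\theta^{2^j}+O(h)$ at $K_1$, $O(h)$ at the bottom, and
$$h_j=(\theta+h)^{2^j}-\theta^{2^j}=2^j\theta^{2^j-1}h+O(h^2)$$
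at each of $K_2,K_3$. By (14), $\varepsilon_j^-$ has mass $O(h^2)$ at $K_2$ and mass bounded away from zero at $K_1$. So $R(\varepsilon_j^-)=O(h^4)$ by (15). For fixed $n$, iterating (15) gives
$$R(\varepsilon_0)=\sum_{j=0}^{n-1}2^{1-j}h_j^2+2^{-n}R(\varepsilon_n)+O(h^4).$$
The remainder satisfies
$$0\le\limsup_{h\downarrow0}\frac{2^{-n}R(\varepsilon_n)}{h^2}\le\frac{2^{n+1}\theta^{2^{n+1}-2}}{1-\theta^{2^n}},$$
and the right-hand side tends to zero as $n\to\infty$. Therefore
$$\lim_{h\downarrow0}\frac{\theta^2R(\varepsilon_0)}{h^2}=g(\theta):=\sum_{j\ge1}2^j\theta^{2^j}.$$

Assume that $\varepsilon\mapsto\mu_\varepsilon$ has a closed form. Limits are first-order definable, so $u\mapsto u\,g(e^{-u})$ has a closed form too. The real exponential field is o-minimal [16], and in an o-minimal structure every definable function of one variable is monotone on some interval $(0,u_0)$ [17, Chapter 3]. Thus $u\,g(e^{-u})$ has a limit, possibly infinite, as $u\downarrow0$. Taking $u=2^{-m}v$ with $m\to\infty$, we conclude that
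$$P(v):=\sum_{j\in\mathbb Z}2^jv\,e^{-2^jv}$$
is constant on $[1,2]$.

This contradicts the classical oscillation of such lacunary sums (cf. [18]). Indeed, for $\omega=2\pi/\ln2$,
$$\int_1^2P(v)\,v^{\mathrm i\omega-1}\,dv=\int_0^\infty w^{\mathrm i\omega}e^{-w}\,dw=\Gamma(1+\mathrm i\omega)\ne0,$$
whereas $\int_1^2v^{\mathrm i\omega-1}\,dv=0$. ∎
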